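# File Complexity of the Storage-Computation-Communication Tradeoff at Fixed Coding Gain and Small Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D3C scheme of Yan, Yang and Wigger attains the optimal tradeoff between storage, computation and communication in MapReduce systems. With $K$ nodes, storage space $r$ and coding gain $g$, it uses $\binom Kr\binom rg$ input files. For integers $2\le g\le r\le K/2$ and small $r$, we determine how far this number can be reduced, up to factors that depend only on $g$. If no node computes more than twice the average and $r\le K^{1/g}$, the minimum has order $K^g/r^{g(g+1)/2}$. Without this balance condition, and for $r\le K^{1/(g-1)}$, it has order $K^{g-1}/r^{g(g-1)/2}$. Our schemes meet the tradeoff exactly. Our lower bounds hold for every zero-error shuffle code, linear or not, even when all three loads may exceed their targets by a factor $1+\epsilon_g$, with $\epsilon_g$ of order $1/(g^4\log g)$. They rest on a stability version of the standard converse whose constant does not depend on the number of nodes.

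## I. Introduction

In a MapReduce system [1], $K$ nodes evaluate $K$ functions of $N$ files. Each function is assembled from $N$ intermediate values (IVAs), one per file. The nodes compute IVAs from the files they store (*map phase*), exchange them (*shuffle phase*), and assemble their outputs (*reduce phase*).

Li *et al.* [2] found the least communication needed for a given amount of storage. Ezzeldin *et al.* [3] observed that their scheme computes many IVAs that are never used. Yan, Yang and Wigger [4] treated storage and computation as separate resources and introduced the *distributed computing and coded communication* (D3C) scheme. It stores each file at $r$ nodes, computes each shuffled IVA at only $g\le r$ nodes, and gains a factor $g$ in communication. A matching converse appeared in [5], so the tradeoff itself cannot be improved.

What can be improved is the number of files, which is $\binom Kr\binom rg$ for D3C. This *file complexity* was studied in [6] through placement delivery arrays (PDAs) [7]. For fixed $g$, the arrays of [7] give schemes with $O((K/r)^g)$ files, and further designs appear in [8]–[10]. The lower bounds known to us concern such arrays. For example, an array in which each integer occurs $g+1$ times and each row has $g$ stars needs $\binom Kg$ rows [7, Lemma 2]. A theorem of Alon, Moitra and Sudakov on induced matchings [11, Theorem 3.9] gives $N=\Omega(K^2/r^3)$ for regular arrays in which each integer occurs at least three times. These bounds leave open whether a general code, allowed a small loss, could work with far fewer files.

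In this work, we find the order of the file complexity over all shuffle codes, for fixed $g$ and $r$ up to a root of $K$. The main step is a stability theorem: if a code nearly meets the converse of [2], [5], then its map phase nearly has the structure required for XOR multicasting. An entropy count turns this structure into a lower bound on $N$. A construction based on symmetric matrices matches the bound.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Sets of nodes are calligraphic, and collections of such sets are bold. Constants in $O_g(\cdot)$ and $\Theta_g(\cdot)$ depend only on $g$. A random subset of *density* $\theta$ contains each element independently with probability $\theta$.

## II. System Model

We use the model of [4], [5]. File $w_n$, $n\in[N]$, determines $K$ IVAs $v_{1,n},\dots,v_{K,n}$ of $T$ bits each. Node $k$ needs $v_{k,1},\dots,v_{k,N}$.

*1) Map Phase:* Node $k$ stores a set $\mathcal M_k$ of files and computes a set $\mathcal C_k$ of IVAs of these files. Both sets are chosen in advance.

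*2) Shuffle Phase:* Node $k$ broadcasts a signal $X_k$ of $l_k$ bits, which is an arbitrary function of the IVAs in $\mathcal C_k$.

*3) Reduce Phase:* Node $k$ recovers its $N$ IVAs from $X=(X_1,\dots,X_K)$ and $\mathcal C_k$. Recovery must be correct for all values of the $NK$ IVAs.

The *storage space*, *computation load* and *communication load* are, respectively,
$$\frac{\sum_k|\mathcal M_k|}{N},\qquad \frac{\sum_k|\mathcal C_k|}{NK},\qquad L=\frac{\sum_k l_k}{NKT}.$$
For integers $1\le g\le r<K$, D3C achieves the triple $(r,c_g,L_g)$, where
$$c_g=\frac rK+\Big(1-\frac rK\Big)g,\qquad L_g=\frac1g\Big(1-\frac rK\Big).$$

**Definition 1.** A scheme is *$\epsilon$-optimal* for $(r,g)$ if its three loads are at most $(1+\epsilon)r$, $(1+\epsilon)c_g$ and $(1+\epsilon)L_g$. It is *balanced* if $|\mathcal C_k|\le\frac2K\sum_j|\mathcal C_j|$ for all $k$.

D3C is balanced and $0$-optimal.

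**Definition 2.** An IVA $v_{k,n}$ is *remote* if Node $k$ does not compute it. Its *support* consists of $k$ and the nodes that compute it. For $|\mathcal J|\ge2$, let $a_{k,\mathcal J}$ be the number of remote IVAs needed by Node $k$ that have support $\mathcal J$. Put
$$a_{\mathcal J}=\sum_{k\in\mathcal J}a_{k,\mathcal J},\qquad \mu_{\mathcal J}=\frac{a_{\mathcal J}}{|\mathcal J|-1},\qquad \delta_{\mathcal J}=\Big(\max_k a_{k,\mathcal J}-\mu_{\mathcal J}\Big)^+,$$
and
$$L_0=\frac1{NK}\sum_{\mathcal J}\mu_{\mathcal J},\qquad \Delta_g=\frac1{NK}\sum_{|\mathcal J|=g+1}\delta_{\mathcal J}.$$

Both $L_0$ and $\Delta_g$ depend only on the map phase. The quantity $\Delta_g$ measures how much single nodes dominate the demands within supports of size $g+1$.

**Remark 1.** The known converse ([2, Lemma 1], [5, Lemma 1]) states that, for independent uniform IVAs,
$$H(X)\ge T\sum_{\mathcal J}\mu_{\mathcal J}.\tag{1}$$
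In particular, $L\ge L_0$.

## III. Main Results

Define
$$\Gamma_g=340\,(g+1)^3\ln(2g+2),\qquad \epsilon_g=\frac1{24\,g\,\Gamma_g}.$$

**Theorem 1.** *Let $2\le g\le r\le K/2$ be integers. Consider either the class of balanced schemes, with $h=g$, or the class of all schemes, with $h=g-1$.*

*(a) Every $\epsilon_g$-optimal scheme in the class has*
$$N\ge\Big(\frac K{24g}\Big)^h(16gr)^{-h(h+1)/2}.$$

*(b) If $r^h\le K$ and $g$ divides $T$, the class contains a scheme with loads exactly $(r,c_g,L_g)$ and*
$$N=O_g\big(K^h/r^{h(h+1)/2}\big).$$

Under the conditions of (b), the least number of files of an $\epsilon$-optimal scheme is therefore $\Theta_g(K^h/r^{h(h+1)/2})$ for every $\epsilon\in[0,\epsilon_g]$. For bounded $r$, the exponent of $K$ is set by the computation load, whereas in D3C it is set by the storage space.

**Example 1.** Take $g=4$ and balanced schemes. For fixed $r\ge4$, the minimum is $\Theta(K^4)$ files, while D3C uses $\Theta(K^r)$. For $r=\lfloor K^{1/4}\rfloor$, the minimum is $\Theta(K^{3/2})$, while $(K/r)^g=\Theta(K^3)$.

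Part (a) is derived from the following strengthening of (1).

**Theorem 2.** *Every scheme satisfies, for every integer $g\ge2$,*
$$L\ge L_0+\frac{\Delta_g}{\Gamma_g}.$$

The constant does not depend on $K$, $N$ or $T$, and nothing is assumed about the map phase. When all supports have the same size, the theorem determines the excess over $L_0$ up to the factor $\Gamma_g$.

**Corollary 1.** *Fix a map phase in which each remote IVA is computed by exactly $g\ge2$ nodes, and let $g$ divide $T$. The least communication load $L_{\min}$ satisfies*
$$\Delta_g/\Gamma_g\le L_{\min}-L_0\le\Delta_g.$$

*Proof.* Only the upper bound remains. Fix a support $\mathcal J$, measure lengths in units of $T$ bits, and let $t=\mu_{\mathcal J}+\delta_{\mathcal J}$. The numbers $t-a_{j,\mathcal J}$, $j\in\mathcal J$, are nonnegative, and their sum is $(g+1)t-a_{\mathcal J}\ge t$. Choose $y_j\in[0,t-a_{j,\mathcal J}]$, all multiples of $1/g$, with sum $t$.

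Concatenate the IVAs with support $\mathcal J$ needed by Node $k$, and pad them to length $t-y_k$. Cut the result into pieces of lengths $y_j$, $j\in\mathcal J\setminus\{k\}$. Node $j$ sends the XOR of the pieces indexed by $j$. All nodes can decode, and the total length is $t$. ∎

**Example 2.** The constant $\Gamma_g$ cannot be replaced by anything below $(g-1)^2$. Let $K=2g$ and $N=g$, and let the only remote IVAs be $v_{i,i}$, $i\in[g]$. Let $v_{i,i}$ be computed by Node $g+i$ and by the nodes in $[g]\setminus\{i\}$. The supports are distinct, so $NKL_0=1$ and $NK\Delta_g=g-1$. If $g-1$ divides $T$, XOR multicasting among the first $g$ nodes gives $NKL=g/(g-1)$. Hence $L-L_0=\Delta_g/(g-1)^2$.

Section IV proves Theorem 1(b). Section V proves Theorem 2 and then Theorem 1(a).

## IV. A Scheme with Few Files

A *grouping of order $G$* consists of a set of *stored* node-file pairs and of disjoint *groups* $\{(k_1,n_1),\dots,(k_G,n_G)\}$, such that:

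- within a group, the nodes are distinct and $(k_i,n_j)$ is stored whenever $i\ne j$;
- every node-file pair is stored or belongs to a group.

The grouping is *clean* if no stored pair belongs to a group. A clean grouping is a regular PDA whose columns may have different numbers of stars.

**Lemma 1.** *Let $1\le h\le r'<K'$ be integers with $(r')^h\le K'$. There is a clean grouping of order $G=h+1$ on $K'$ nodes and $N$ files, with exactly $r'N$ stored pairs and*
$$N=O_h\big((K')^h/(r')^{h(h+1)/2}\big).$$

We first build the scheme from this lemma. The balanced case is the PDA conversion of [6]. The other case uses a helper node, in the spirit of [12].

*1) Map Phase:* For the balanced class, apply Lemma 1 with $(K',r',G)=(K,r,g+1)$. Each node stores the files of its stored pairs and computes its own IVAs from them. In each group, Node $k_i$ also computes $v_{k_j,n_j}$ for all $j\ne i$.

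For the class of all schemes, do the same on the first $K-1$ nodes with $(K',r',G)=(K-1,r-1,g)$. This is allowed because $(r-1)^h\le r^h-1\le K-1$. Node $K$ stores every file and computes its own IVAs and those of all groups.

*2) Shuffle Phase:* In the balanced case, each IVA of a group is cut into $g$ equal pieces, one for each other node of the group. Each node sends the XOR of its $g$ pieces. In the other case, Node $K$ sends the XOR of the $g$ IVAs of each group.

*3) Reduce Phase:* In each XOR intended for it, a node has computed all terms but one. It therefore recovers the remaining term.

*4) Analysis:* In both cases there are $rN$ stored pairs and $N(K-r)$ remote IVAs. Each remote IVA is computed $g$ times and costs $T/g$ transmitted bits. The loads are thus $(r,c_g,L_g)$. In the first case, each of the $N$ pairs of Node $k$ accounts for either $1$ or $g$ of its computations. Hence $|\mathcal C_k|\le gN\le2c_gN$, and the scheme is balanced. This proves Theorem 1(b).

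*Proof of Lemma 1.* We begin with a *basic grouping* with parameters $(\ell,m)$. Call a symmetric matrix *admissible* if its diagonal entries lie in $[\ell]$ and its other entries lie in $[m]$. The files are the admissible $h\times h$ matrices. For an admissible $G\times G$ matrix $M$ and $i\in[G]$, define a node and a file by
$$k_i(M)=(i,\text{ row $i$ of }M),\qquad n_i(M)=M\text{ without row and column }i.$$
There are $G\ell m^h$ nodes and $\ell^hm^{h(h-1)/2}$ files. The map $(M,i)\mapsto(k_i(M),n_i(M))$ is a bijection onto the node-file pairs. Hence the sets $\{(k_i(M),n_i(M)):i\in[G]\}$ partition the pairs, and we take them as the groups.

Declare $(k_i(M),n_j(M))$ stored for all $M$ and $i\ne j$. Given $i$ and $j$, the file $n_j(M)$ determines all of row $i$ except $M_{ij}$. Each file is therefore stored at no more than $Ghm$ nodes.

For $m=1$ this is a variant of the arrays of [7]. The off-diagonal entries give any two nodes of a group one shared symbol, as in repair-by-transfer codes [13].

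Let $r_0=2^hG^3$. Three extensions complete the proof.

E1. *Any number of nodes.* Suppose that $r'\ge r_0$. Let $m=2^a$ be the largest power of two not exceeding $r'/r_0$, and let $\ell=\lfloor K'/(Gm^h)\rfloor$. Then $\ell\ge1$, since $Gm^h\le(r')^h\le K'$. Write
$$K'=G\ell m^h+\sum_{s=0}^{a-1}b_sG2^{sh}+b,\qquad 0\le b_s<2^h,\quad 0\le b\le h.$$
On disjoint sets of nodes, place one basic grouping with parameters $(\ell,m)$ and, for each $s$, $b_s$ basic groupings with parameters $(1,2^s)$. The last $b$ nodes store every file. Take
$$N=G\ell^hm^{h(h-1)/2}\le (K')^hm^{-h(h+1)/2}.$$
This has the required order because $m>r'/(2r_0)$. The file count of each basic grouping divides $N$, so each can be repeated to cover all $N$ files. The number of nodes that store a given file is at most
$$Ghm+(2^h-1)Gh(m-1)+h\le2^hGhm\le r'/G.$$

E2. *Cleaning.* To *dissolve* a group, delete it and declare its pairs stored. Dissolve every group that contains a stored pair. Since the groups are disjoint, the result is clean. The number of stored pairs grows by at most a factor $G$, so it is at most $r'N$. Thus at least $N(K'-r')/G$ groups remain, and this number is an integer. Dissolve further groups until exactly that many remain.

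E3. *Small storage.* If $r'<r_0$, use $G$ copies, on disjoint sets of files, of the Maddah-Ali–Niesen grouping [14]. Its files are the $h$-subsets of $[K']$, each stored by its members. Each $G$-subset $\mathcal J$ gives the group $\{(k,\mathcal J\setminus\{k\}):k\in\mathcal J\}$. The grouping is clean and has $hN\le r'N$ stored pairs, with $N=G\binom{K'}h$. This has the required order because $r'<r_0$. Finish with the last step of E2. ∎

## V. Converse

We measure the waste of a code by a nonnegative submodular function on collections of supports. A nearly optimal code makes this function small on collections defined by random sets of nodes. We then transfer the bound to arbitrary collections of supports of a given size. This shows that nodes can nearly decode within any chosen family of supports, which forces the demands in those supports to be nearly balanced.

### A. Submodular Functions

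Recall that $F$ is *submodular* if $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$. If also $F\ge0$, then
$$\max\{F(A\cup B),F(A\cap B)\}\le F(A)+F(B).\tag{2}$$

Convexity of the Lovász extension [15] gives, for submodular $F$ and any random set $A$,
$$\mathbb E F(A)\ge\int_0^1F(\{x:\Pr(x\in A)\ge u\})\,du.$$
Suppose that $F\ge0$, and that $A$ contains each element of a fixed set $B$ with probability at least $p$ and each other element with probability at most $q<p$. Then
$$\mathbb E F(A)\ge(p-q)F(B).\tag{3}$$

The *connectivity* of a submodular function $F$ on a finite ground set $\Omega$ is
$$\kappa_F(A)=F(A)+F(\Omega\setminus A)-F(\emptyset)-F(\Omega).$$
It is nonnegative, submodular and invariant under complementation. It is linear in $F$ and vanishes when $F$ is modular. For a partition $\Pi$ of $\Omega$, let $\bar\kappa_F(\Pi)$ be the mean of $\kappa_F$ on a uniformly random union of blocks.

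The next lemma builds on the fact that a random set nearly maximizes a nonnegative submodular function, up to a constant factor [16]. An inequality of this type for several partitions is given by Chekuri, Ueltzen and Vondrák [17, Lemma 2.8]. We claim no novelty for it and prove the form that we need.

**Lemma 2.** *If $F$ is submodular and $A$ is a union of cells of the common refinement of $\Pi_1,\dots,\Pi_m$, then*
$$\kappa_F(A)\le4\sum_{i=1}^m\bar\kappa_F(\Pi_i).$$

*Proof.* We may assume $F(\emptyset)=0$. Write $F(A|B)=F(A\cup B)-F(B)$.

First consider one partition $\Pi$, with blocks $R_i$, and an arbitrary $A\subseteq\Omega$. Put $A_i=A\cap R_i$, and let $R_I$ and $A_I$ denote unions over $i\in I$. With $I_p$ a random index set of density $p$, define
$$u_A(p)=\sum_i\mathbb E F(A_i\,|\,R_{I_p\setminus\{i\}}),\qquad F'(A)=\int_0^1u_A(p)\,dp.$$
The function $F'$ is submodular and additive over the blocks. We claim that
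$$F'\le F\le F'+2\bar\kappa_F(\Pi),\qquad F'(\Omega)=F(\Omega).\tag{4}$$

Give the blocks independent uniform arrival times in $[0,1]$, and expand $F(A)$ in the order of arrival. This gives
$$F(A)=\int_0^1\sum_i\mathbb E F(A_i\,|\,A_{I_p\setminus\{i\}})\,dp\ge F'(A),$$
with equality for $A=\Omega$. The same expansion gives $\mathbb E F(R_{I_p})=\int_0^pu_\Omega$, so
$$\bar\kappa_F(\Pi)=\int_0^{1/2}u_\Omega-\int_{1/2}^1u_\Omega.$$
By submodularity, both $u_A(p)$ and
$$u_\Omega(p)-u_A(p)=\sum_i\mathbb E F(R_i\setminus A_i\,|\,A_i\cup R_{I_p\setminus\{i\}})$$
are nonincreasing in $p$. Therefore
$$u_A(1/2)-F'(A)\le\int_0^{1/2}u_A-\int_{1/2}^1u_A\le\bar\kappa_F(\Pi).\tag{5}$$
For every index set $I$,
$$\begin{aligned}F(A)&\le F(A\cup R_{I^c})+F(A\cup R_I)-F(\Omega)\\&=F(A_I|R_{I^c})+F(A_{I^c}|R_I)+\kappa_F(R_I)\\&\le\sum_{i\in I}F(A_i|R_{I^c})+\sum_{i\notin I}F(A_i|R_I)+\kappa_F(R_I).\end{aligned}$$
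Averaging over $I=I_{1/2}$ gives $F(A)\le u_A(1/2)+\bar\kappa_F(\Pi)$. With (5), this proves (4). In particular, $\kappa_{F'}\le\kappa_F$.

Now apply this operation for $\Pi_1,\dots,\Pi_m$ in turn, and call the result $F^*$. The connectivity never increases. Hence $F\le F^*+2\sum_i\bar\kappa_F(\Pi_i)$, and $\kappa_{F^*}$ vanishes on every block of every $\Pi_i$. By (2), it vanishes on all unions of cells. Since $F$ and $F^*$ agree on $\emptyset$ and $\Omega$, the lemma follows. ∎

### B. The Waste of a Code

Fix a scheme. Set all non-remote IVAs to zero, and let the remote IVAs be independent and uniform. In this subsection and the next, entropy is measured in units of $T$ bits.

Let $\mathbf U$ be the collection of all sets of at least two nodes. For $\mathbf E\subseteq\mathbf U$, put $\mathbf E^c=\mathbf U\setminus\mathbf E$ and $\mu(\mathbf E)=\sum_{\mathcal J\in\mathbf E}\mu_{\mathcal J}$. We use the following sets of IVAs:

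- $V[\mathbf E]$: the remote IVAs whose support lies in $\mathbf E$;
- $C_k[\mathbf E]$: those of them computed by Node $k$;
- $D_k[\mathbf E]$: those of them needed by Node $k$;
- $Y_k[\mathbf E]=C_k[\mathbf E]\cup D_k[\mathbf E]$.

The argument is omitted when $\mathbf E=\mathbf U$.

Fixing the value of $V[\mathbf E]$ gives a valid code for the map phase in which these IVAs are no longer remote. Thus (1) implies
$$H(X\,|\,V[\mathbf E])\ge\mu(\mathbf E^c).\tag{6}$$

Define
$$\Psi_k(\mathbf E)=I(X;C_k\,|\,Y_k[\mathbf E]),\qquad \Phi_k(\mathbf E)=H(X_k\,|\,C_k[\mathbf E]),\qquad \Lambda_k=\Psi_k-\Phi_k,$$
and define the *waste*
$$\Psi(\mathbf E)=\sum_k\Psi_k(\mathbf E)-\mu(\mathbf E^c).$$

**Lemma 3.** *The functions $\Psi_k$, $\Phi_k$ and $\Psi$ are submodular. Moreover,*
$$\Lambda_k(\mathbf E)\ge H(D_k[\mathbf E]\,|\,X,C_k[\mathbf E])\ge0,\tag{7}$$
$$\Psi(\mathbf E)\ge\sum_k\Lambda_k(\mathbf E)+\big[H(X\,|\,V[\mathbf E])-\mu(\mathbf E^c)\big]\ge0.\tag{8}$$

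*Proof.* Since $D_k$ is a function of $(X,C_k)$,
$$\Psi_k(\mathbf E)=|C_k[\mathbf E^c]|-H(Y_k|X)+H(Y_k[\mathbf E]\,|\,X).$$
Also, $\Phi_k(\mathbf E)=H(X_k,C_k[\mathbf E])-|C_k[\mathbf E]|$. Entropy is submodular, and the other terms are modular or constant. This proves the first assertion.

The signal $X_k$ is a function of $C_k$, which is independent of the other IVAs. Hence
$$\Phi_k(\mathbf E)=H(X_k\,|\,Y_k[\mathbf E])=H(X_k\,|\,V[\mathbf E]).\tag{9}$$
Using the chain rule, the independence of $D_k$ and $C_k$, and decodability, we get
$$\begin{aligned}\Lambda_k(\mathbf E)&=I(X;C_k\,|\,X_k,C_k[\mathbf E],D_k[\mathbf E])\\&=I(X,D_k[\mathbf E];C_k\,|\,X_k,C_k[\mathbf E])\\&\ge I(D_k[\mathbf E];C_k\,|\,X,C_k[\mathbf E])\\&=H(D_k[\mathbf E]\,|\,X,C_k[\mathbf E]).\end{aligned}$$
This is (7). By (9), $\sum_k\Phi_k(\mathbf E)\ge H(X\,|\,V[\mathbf E])$. Together with (6) and (7), this gives (8). ∎

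Let
$$\eta=H(X)-\mu(\mathbf U),\qquad\text{so that}\quad 0\le\eta\le NK(L-L_0).$$
For $\mathcal S\subseteq[K]$, put $\mathbf T_j(\mathcal S)=\{\mathcal J\in\mathbf U:|\mathcal J\cap\mathcal S|\ge j\}$. Let $\mathcal S_\theta$ be a random set of nodes of density $\theta$.

**Lemma 4.** *For every integer $j\ge1$ and every $\theta\in(0,1]$,*
$$\mathbb E\,\Psi(\mathbf T_j(\mathcal S_\theta))\le j(j+1)\,\eta/\theta.$$

*Proof.* We first track the slack in the inductive proof of (1). Put $Z_{\mathcal S}=V[\mathbf T_1(\mathcal S)]$ and
$$f(\mathcal S)=H(X|Z_{\mathcal S})-\sum_{\mathcal J\cap\mathcal S=\emptyset}\mu_{\mathcal J}.$$
Then $f(\emptyset)=\eta$ and $f([K])=0$. For $k\notin\mathcal S$, decodability gives
$$\begin{aligned}H(X|Z_{\mathcal S})-H(X|Z_{\mathcal S\cup\{k\}})&=I(X;C_k|Z_{\mathcal S})+H(D_k|C_k,Z_{\mathcal S})\\&\ge\Psi_k(\mathbf T_1(\mathcal S))+\sum_{\mathcal J\cap\mathcal S=\emptyset}a_{k,\mathcal J}.\end{aligned}$$
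The inequality holds because replacing $Z_{\mathcal S}$ by its subset $Y_k[\mathbf T_1(\mathcal S)]$ leaves $H(C_k|Z_{\mathcal S})$ unchanged and cannot decrease $H(C_k|X,Z_{\mathcal S})$.

For $k\in\mathcal S$, we have $\Psi_k(\mathbf T_1(\mathcal S))=0$. Summing over $k\notin\mathcal S$ and using $a_{\mathcal J}-|\mathcal J|\mu_{\mathcal J}=-\mu_{\mathcal J}$, we obtain
$$\sum_{k\notin\mathcal S}\big[f(\mathcal S)-f(\mathcal S\cup\{k\})\big]\ge\Psi(\mathbf T_1(\mathcal S)).$$
For $\mathcal S=\mathcal S_p$, the mean of the left side is $-(1-p)\frac d{dp}\mathbb Ef(\mathcal S_p)$. Since $\Psi\ge0$, it follows that
$$\int_0^1\mathbb E\,\Psi(\mathbf T_1(\mathcal S_p))\,dp\le\eta.\tag{10}$$

Now fix $\mathcal S$, and let $\mathcal S'$ be a random subset of $\mathcal S$ of density $\xi\in(0,1)$. A set $\mathcal J$ belongs to $\mathbf T_1(\mathcal S')$ with probability $1-(1-\xi)^{|\mathcal J\cap\mathcal S|}$. By (3),
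$$\xi(1-\xi)^{j-1}\Psi(\mathbf T_j(\mathcal S))\le\mathbb E\,\Psi(\mathbf T_1(\mathcal S')).$$
Take $\mathcal S=\mathcal S_\theta$, so that $\mathcal S'$ has density $\theta\xi$ in $[K]$, and integrate over $\xi$. The factor on the left integrates to $1/(j(j+1))$. By (10), the right side integrates to at most $\eta/\theta$. ∎

### C. Proof of Theorem 2

Let $d=g+1\ge3$. We may assume $d\le K$, since otherwise $\Delta_g=0$. Let $\mathbf\Omega$ be the collection of all $d$-sets of nodes, and put
$$\mathbf B=\mathbf T_{d+1}([K]),\qquad \mathbf B'=\mathbf T_d([K])=\mathbf B\cup\mathbf\Omega.$$
By Lemma 4 with $\theta=1$,
$$\beta:=\Psi(\mathbf B)+\Psi(\mathbf B')\le2(d+1)^2\eta.\tag{11}$$
On the ground set $\mathbf\Omega$, let $\kappa$ and $\kappa_k$ be the connectivities of $\mathbf A\mapsto\Psi(\mathbf A\cup\mathbf B)$ and $\mathbf A\mapsto\Psi_k(\mathbf A\cup\mathbf B)$. Then $\kappa=\sum_k\kappa_k$.

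*1) Collections defined by random nodes.* For any $\mathbf E\subseteq\mathbf U$, two applications of (2) give
$$\Psi((\mathbf E\cap\mathbf\Omega)\cup\mathbf B)=\Psi((\mathbf E\cap\mathbf B')\cup\mathbf B)\le\Psi(\mathbf E)+\beta.$$
Within $\mathbf\Omega$, the complement of $\mathbf T_j(\mathcal S)$ is $\mathbf T_{d+1-j}(\mathcal S^c)$. Hence
$$\kappa(\mathbf T_j(\mathcal S)\cap\mathbf\Omega)\le\Psi(\mathbf T_j(\mathcal S))+\Psi(\mathbf T_{d+1-j}(\mathcal S^c))+\beta.$$
By Lemma 4, (11) and $d\ge3$,
$$\begin{aligned}\mathbb E\,\kappa(\mathbf T_1(\mathcal S_{1/(2d)})\cap\mathbf\Omega)&\le\big[4d+\tfrac65d(d+1)+2(d+1)^2\big]\eta\le7d^2\eta,\\ \mathbb E\,\kappa(\mathbf T_2(\mathcal S_{1/d})\cap\mathbf\Omega)&\le\big[6d+d^2+2(d+1)^2\big]\eta\le7d^2\eta.\end{aligned}$$

For $\mathcal S\subseteq[K]$, let $\Pi(\mathcal S)$ be the partition of $\mathbf\Omega$ with the following blocks, some of which may be empty:

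- the sets disjoint from $\mathcal S$;
- for each $k\in\mathcal S$, the sets $\mathcal J$ with $\mathcal J\cap\mathcal S=\{k\}$;
- the sets that meet $\mathcal S$ at least twice.

Since $\kappa$ is invariant under complementation, we may compute $\bar\kappa(\Pi(\mathcal S))$ with the first block left out. A random union of the other blocks is the part in $\mathbf\Omega$ of either $\mathbf T_1(\mathcal S')\cup\mathbf T_2(\mathcal S)$ or $\mathbf T_1(\mathcal S')\setminus\mathbf T_2(\mathcal S)$, where $\mathcal S'$ has density $1/2$ in $\mathcal S$. By (2) and complementation,
$$\mathbb E\,\bar\kappa(\Pi(\mathcal S_{1/d}))\le14d^2\eta.\tag{12}$$

*2) Arbitrary collections.* Draw $m=\lceil e\,d\ln(2d)\rceil\le3d\ln(2d)$ independent sets $\mathcal S^1,\dots,\mathcal S^m$ of density $1/d$. Call $\mathcal J\in\mathbf\Omega$ *isolated* if for every $k\in\mathcal J$ there is an $i$ with $\mathcal J\cap\mathcal S^i=\{k\}$. Any member of $\mathbf\Omega$ that shares all its blocks with an isolated set must contain that set. Thus an isolated set forms a cell by itself in the common refinement of the partitions $\Pi(\mathcal S^i)$.

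For fixed $i$ and $k\in\mathcal J$, the event $\mathcal J\cap\mathcal S^i=\{k\}$ has probability $\frac1d(1-\frac1d)^{d-1}\ge\frac1{ed}$. Hence $\mathcal J$ fails to be isolated with probability at most $d\exp(-m/(ed))\le1/2$.

Let $\mathbf R$ be the collection of isolated sets, and fix arbitrary $\mathbf A_1,\dots,\mathbf A_K\subseteq\mathbf\Omega$. By (3) and Lemma 2,
$$\kappa_k(\mathbf A_k)\le2\,\mathbb E\,\kappa_k(\mathbf A_k\cap\mathbf R)\le8m\,\mathbb E\,\bar\kappa_k(\Pi(\mathcal S_{1/d})).$$
Summing over $k$ and using (12) gives $\sum_k\kappa_k(\mathbf A_k)\le336\,d^3\ln(2d)\,\eta$.

Since $\Lambda_k\ge0$ and $\Phi_k$ is submodular,
$$\begin{aligned}\Lambda_k(\mathbf A_k\cup\mathbf B)&\le\Lambda_k(\mathbf A_k\cup\mathbf B)+\Lambda_k((\mathbf\Omega\setminus\mathbf A_k)\cup\mathbf B)\\&\le\kappa_k(\mathbf A_k)+\Lambda_k(\mathbf B)+\Lambda_k(\mathbf B').\end{aligned}$$
With (6) and (8), this yields
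$$\sum_k\Lambda_k(\mathbf A_k\cup\mathbf B)\le336\,d^3\ln(2d)\,\eta+\beta.\tag{13}$$

*3) Supports with a dominant node.* Assign each $\mathcal J\in\mathbf\Omega$ with $\delta_{\mathcal J}>0$ to one node $k$ that maximizes $a_{k,\mathcal J}$. Let $\mathbf A_k$ be the collection assigned to Node $k$, and put
$$\mathbf A=\bigcup_k\mathbf A_k,\qquad D^*=\bigcup_kD_k[\mathbf A_k],\qquad W=V[\mathbf A\cup\mathbf B]\setminus D^*.$$
Then $|D^*|-\mu(\mathbf A)=NK\Delta_g$. The collections $\mathbf A_k$ are disjoint, so $W$ contains $C_k[\mathbf A_k\cup\mathbf B]$ for every $k$. By (7),
$$H(D^*|X,W)\le\sum_k\Lambda_k(\mathbf A_k\cup\mathbf B).$$
Using (6), we obtain
$$\begin{aligned}H(X\,|\,V[\mathbf B])\ge H(X|W)&=I(X;D^*|W)+H(X\,|\,V[\mathbf A\cup\mathbf B])\\&\ge|D^*|-\sum_k\Lambda_k(\mathbf A_k\cup\mathbf B)+\mu(\mathbf B^c)-\mu(\mathbf A).\end{aligned}$$
By (7) and (8), $H(X\,|\,V[\mathbf B])-\mu(\mathbf B^c)\le\Psi(\mathbf B)\le\beta$. Combining this with (13) and (11) gives
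$$NK\Delta_g\le336\,d^3\ln(2d)\,\eta+2\beta\le\Gamma_g\eta\le\Gamma_gNK(L-L_0).\qquad∎$$

### D. Proof of Theorem 1(a)

Consider an $\epsilon$-optimal scheme with $\epsilon=\epsilon_g$.

*1) Most remote IVAs are computed $g$ times.* Let $x_jNK$ be the number of remote IVAs computed by exactly $j$ nodes, and let $x=\sum_jx_j$. A non-remote IVA $v_{k,n}$ requires Node $k$ to store $w_n$. The storage and computation constraints therefore give
$$x\ge1-\frac rK-\frac\epsilon2,\qquad 1-x+\sum_jjx_j\le c_g+\epsilon g.$$
We have $L_0=\sum_jx_j/j$ and
$$\frac1j=\frac2g-\frac j{g^2}+\frac{(j-g)^2}{jg^2}.$$
Here $(j-g)^2/j\ge1/(g+1)$ for $j\ne g$. Since $c_g-1=(g-1)(1-r/K)$,
$$\begin{aligned}L_0&\ge\frac{(2g-1)x-(c_g-1)-\epsilon g}{g^2}+\frac{x-x_g}{g^2(g+1)}\\&\ge L_g-\frac{2\epsilon}g+\frac{x-x_g}{g^2(g+1)}.\end{aligned}$$
As $L\le L_g+\epsilon/g$, Theorem 2 gives
$$\frac{x-x_g}{g^2(g+1)}+\frac{\Delta_g}{\Gamma_g}\le\frac{3\epsilon}g.$$
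Consequently,
$$\Delta_g\le\frac1{8g^2},\qquad x_g\ge\frac12-\frac\epsilon2-3g(g+1)\epsilon\ge\frac38.\tag{14}$$

*2) Many disjoint multicast opportunities.* Fix $\mathcal J$ of size $g+1$. Name its nodes $k_1,\dots,k_g,k_0$ in nonincreasing order of $a_{k,\mathcal J}$. Then
$$a_{\mathcal J}\le(g-1)\Big(\frac{a_{\mathcal J}}g+\delta_{\mathcal J}\Big)+2a_{k_g,\mathcal J}.$$
Form $a_{k_g,\mathcal J}$ tuples $(k_0;k_1,n_1;\dots;k_g,n_g)$ such that each $v_{k_j,n_j}$ is remote with support $\mathcal J$, and no IVA is used twice. Do this for every $\mathcal J$. By (14), the total number $Q$ of tuples satisfies
$$Q\ge\frac{NK}2\Big(\frac{x_g}g-(g-1)\Delta_g\Big)\ge\frac{NK}{8g}.$$
In each tuple, Node $k_i$ stores file $n_j$ whenever $i\ne j$.

*3) Counting files.* This step extends the entropy argument of [11]. Choose a tuple uniformly at random, and put
$$\alpha=\log\frac K{24g},\qquad \rho=\log(16gr).$$
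For $j\in[g]$, the pair $(k_j,n_j)$ determines the tuple. Hence
$$H(k_j|n_j)\ge\log(Q/N)\ge\alpha.\tag{15}$$
For the same reason, each value of $n_j$ has probability at most $K/Q\le8g/N$. There are at most $2rN$ stored pairs, so the expected number of nodes that store $n_j$ is at most $16gr$. Jensen's inequality gives
$$H(k_i|n_j)\le\rho\qquad(i\ne j).\tag{16}$$

If the scheme is balanced, each node computes at most $2(1+\epsilon)c_gN\le3gN$ IVAs. Node $k_0$ computes all $g$ IVAs of its tuple, so any node plays the role of $k_0$ in at most $3N$ tuples. In this case $H(k_0)\ge\log(Q/(3N))\ge\alpha$.

Let $(z_1,\dots,z_h)$ be $(k_0,k_1,\dots,k_{g-1})$ for the balanced class, and $(k_1,\dots,k_{g-1})$ for the class of all schemes. If $z_t=k_j$ with $j\ge1$, then (15) and (16) give
$$H(z_t|z_1,\dots,z_{t-1})\ge H(k_j|n_j)-H(z_1,\dots,z_{t-1}|n_j)\ge\alpha-(t-1)\rho.$$
The final bound also holds when $t=1$ and $z_1=k_0$. Summing over $t$, and applying (16) with $j=g$, we get
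$$h\alpha-\binom h2\rho\le H(z_1,\dots,z_h)\le H(n_g)+h\rho\le\log N+h\rho.$$
Thus $\log N\ge h\alpha-\binom{h+1}2\rho$, which is the claimed bound. ∎

## VI. Conclusion

For fixed integer gain $g\ge2$ and integer storage $g\le r\le\min\{K/2,K^{1/h}\}$, the D3C operating point needs $\Theta_g(K^h/r^{h(h+1)/2})$ files. Here $h=g$ for balanced schemes and $h=g-1$ in general. Neither nonlinear shuffling nor a relative loss of $\epsilon_g$ changes this order.

Two questions remain. We have not determined the file complexity for $r>K^{1/h}$. Also, the best constant in Theorem 2 is only known to lie between $(g-1)^2$ and $O(g^3\log g)$.
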